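\documentclass[11pt,onecolumn,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand\eps{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{otheorem}{Theorem - O}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp average case limits of greedy algorithms for sparse coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sparsity level up to which the classical greedy algorithms recover random sparse signals in every incoherent dictionary in $\R^d$, when the coefficient sizes are unrestricted. For Orthogonal Matching Pursuit (OMP) this level is $d^{3/4}$. Above it there are dictionaries in which OMP with high probability never finds the support, however many steps it takes, although the dynamic range is close to one and thresholding succeeds. For Iterative Hard Thresholding and Hard Thresholding Pursuit (HTP) the level is $d^{1/2}$, as in the worst case. We also give a condition on the coefficients under which HTP does better.
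\end{abstract}

\section{Introduction}\label{sec:intro}
Alternating algorithms for dictionary learning are built around one subroutine, sparse coding. It receives a dictionary $\Phi=(\phi_1,\ldots,\phi_K)\in\R^{d\times K}$ with normalised atoms and a signal $y\in\R^d$, and has to find a support $I$ and coefficients $x_I$ with
\begin{align}
y\approx\Phi_Ix_I\quad\mbox{and}\quad |I|=S\ll d.
\end{align}
Since this is done for every training signal in every iteration, one usually employs a cheap greedy method, such as thresholding in the iterative thresholding and K-means (ITKM) algorithms, \cite{itkm}, or Orthogonal Matching Pursuit (OMP), \cite{pati}, in K-SVD, \cite{ksvd}.

There are two kinds of recovery guarantees in terms of the coherence $\mu$ of the dictionary. Worst case guarantees cover all signals but require $S\mu\lesssim1$, \cite{greed}. For a dictionary with $\mu\approx d^{-1/2}$ this is the square root bottleneck $S\lesssim\sqrt d$. Average case guarantees assume random supports and signs and reach much further. Basis Pursuit (BP) succeeds for $S\lesssim d/\log K$, whatever the sizes of the coefficients, \cite{tr08,capl}. Thresholding reaches the same level, but only if the dynamic range of the coefficients is bounded, \cite{scva}.

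Schnass used the average behaviour of thresholding to prove local convergence of the ITKM algorithms for nearly linear sparsity levels, \cite{itkm}. Her results, like the later ones in \cite{pasc,rusc23}, therefore deteriorate with the dynamic range. As a remedy she proposed to replace thresholding by OMP, by BP, or by an iterative method such as Iterative Hard Thresholding (IHT), \cite{blda}, or Hard Thresholding Pursuit (HTP), \cite{fo11}. She also pointed out that among these only BP was known to work on average beyond $\sqrt d$. This raises the question how far the greedy candidates can go.

For OMP there are partial answers. It reaches nearly linear sparsity levels if the dictionary is random, \cite{trgi}, if many signals share their support, \cite{grrascva}, or, using additional steps, if the dictionary has the restricted isometry property of order proportional to $S$, \cite{zhang,lite}. The last property does not follow from incoherence beyond $\sqrt d$. Closest to our setting are \cite{sc18,rusc21,parusc}, which treat general incoherent dictionaries and decaying coefficients. For a geometric sequence with ratio $\alpha$ they require essentially $S\mu^2\lesssim1-\alpha$, and for coefficients of comparable size they fall back to $S\mu\lesssim1$. On the negative side, the classical counterexamples to greedy algorithms, e.g.\ \cite{dete,rauhut}, rely on specially chosen signals. For HTP an average case analysis is named as an open problem in \cite{sc18}.

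In this paper we show that none of the three greedy candidates matches BP, and we locate their limits. Our main result concerns OMP. We construct well-conditioned dictionaries with $\mu\approx d^{-1/2}$ in which, as soon as $S\gg d^{3/4}\log d$, OMP with high probability misses an atom of the support forever. The signals have random support, random signs and dynamic range as close to one as desired, so thresholding recovers them in one step. To show that the exponent is the right one we complement this with a recovery guarantee for $S\lesssim d^{3/4}/\log K$. For IHT and HTP we find that without a restriction on the dynamic range randomness does not help at all, since they can fail on almost every support once $S>1/\mu$. On the other hand HTP does pass the bottleneck if at most $O(1/\mu)$ coefficients are too small to be detected by thresholding. For Gaussian coefficients it succeeds up to about $d^{2/3}$ and can fail from about $d^{5/6}$ on.

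We fix our notation in Section~\ref{sec:not}. Section~\ref{sec:htp} contains the signal model and the analysis of IHT and HTP, where we first meet the obstacle to greedy recovery, a small set of linearly dependent atoms. In Section~\ref{sec:omp} we determine when OMP can be led into such a set. Section~\ref{sec:disc} compares the algorithms and lists the questions left open.

\section{Notations and Conventions}\label{sec:not}
We largely adopt the notation of \cite{itkm}. The transpose, pseudo inverse and operator norm of a matrix $M$ are $M^\star$, $M^\dagger$ and $\|M\|_{2,2}$. A {\bf dictionary} $\Phi$ consists of $K\geq3$ unit vectors in $\R^d$. Its Gram matrix is $G=\Phi^\star\Phi$, and we set $H=G-\I$. The largest absolute entry of $H$ is the {\bf coherence} $\mu$. The extreme eigenvalues of $\Phi\Phi^\star$ are the {\bf frame bounds} $A\leq B$.

An index set as subscript denotes restriction. We write $P(\Phi_J)$ for the orthogonal projection onto the span of $\Phi_J$ and $Q(\Phi_J)=\I-P(\Phi_J)$. The {\bf isometry constants} are $\delta_J=\|\Phi_J^\star\Phi_J-\I\|_{2,2}$ and $\delta_n=\max_{|J|\leq n}\delta_J$, so $\delta_n\leq(n-1)\mu$.

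A {\bf simplex} of size $n$ is a set of $n$ unit vectors with mutual inner products $-1/(n-1)$. These vectors sum to zero. Their Gram matrix maps $v$ to $\frac n{n-1}(v-\bar v)$, where $\bar v$ is the mean of the entries of $v$.

The letter $C$ stands for an absolute constant which may change from line to line. All results hold for every way of breaking ties in the algorithms. In informal statements we call a dictionary {\bf incoherent} if $\mu=O(d^{-1/2})$, $B=O(K/d)$ and $K$ is at most polynomial in $d$.

\section{Sparse Coding via IHT and HTP}\label{sec:htp}
Both algorithms start from $x^0=0$, so that their first iteration selects the same atoms as thresholding. They then try to correct its mistakes using the residual.

\begin{algorithm}[IHT and HTP, iteration $t$]
Given $\Phi$, $y$, $S$, a step size $\omega\in(0,1]$ and $x^{t-1}$ do:
\begin{itemize}
\item Calculate the proxy $u^t=x^{t-1}+\omega\Phi^\star(y-\Phi x^{t-1})$.
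\item Let $J_t$ index the $S$ largest entries of $u^t$ in absolute value.
\item On $J_t$ set $x^t=u^t$ (IHT) or $x^t=\Phi_{J_t}^\dagger y$ (HTP). Elsewhere set $x^t=0$.
\end{itemize}
\end{algorithm}

\subsection{Signal Model}
We use the exactly sparse case of the model in \cite{itkm}. Given a sequence $c(1)\geq\ldots\geq c(S)>0$ with $c(k)=0$ for $k>S$, we draw a permutation $\pi$ and signs $\sigma_k$ independently and uniformly at random and set
\begin{align}\label{model}
y=\Phi x,\qquad\mbox{where}\quad x_k=\sigma_k\,c(\pi(k)).
\end{align}
The support $I$ of $x$ is thus a uniformly random set of size $S$. We call its atoms \emph{correct} and all others \emph{wrong}. The dynamic range is $c(1)/c(S)$. As the algorithms are scale invariant we do not normalise $c$. We speak of Gaussian coefficients if the entries of $x_I$ are independent standard normal variables, which corresponds to a random choice of $c$.

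\subsection{Average case analysis of IHT and HTP}
We begin with what iterating can achieve.

\begin{theorem}\label{th:htp}
There is an absolute constant $\kappa>0$ with the following property. Assume that $S\leq\kappa\min\{\mu^{-2}\log^{-3}K,\,K/B\}$, and let $1\leq n\leq S$ satisfy $\delta_{2n}\leq1/4$, as is the case for $n\leq1/(8\mu)$. If $y$ follows \eqref{model} and
\begin{align}\label{htpcond}
c(S-n+1)>6\mu\|c\|_2\sqrt{\log K},
\end{align}
then, except with probability $2K^{-3}+K^{-\log K}$, HTP with $\omega=1$ satisfies $x^t=x$ for all $t>1+\log_2(\|c\|_2/c(S))$.
\end{theorem}

For $n=1$ condition \eqref{htpcond} is the usual condition for thresholding. The gain is that about $1/\mu$ coefficients may be arbitrarily small. For Gaussian coefficients we have $c(S-n+1)\approx n/S$ and $\|c\|_2\approx\sqrt S$, so \eqref{htpcond} admits $S\approx(\mu^4\log K)^{-1/3}$.

\begin{proof}
Set $\zeta=3\mu\|c\|_2\sqrt{\log K}$. By Hoeffding's inequality for the signs, $\|Hx\|_\infty\leq\zeta$ except with probability $2K^{-3}$. By Lemma~\ref{lem:cond} we may also assume that $\delta_{I\cup W}\leq1/3$ whenever $|W|\leq2n$. Let $\tau$ be the Euclidean norm of the $n$ smallest non-zero coefficients. We show by induction that
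\begin{align}\label{htpind}
|I\setminus J_t|<n\quad\mbox{and}\quad\|x_{I\setminus J_t}\|_2\leq2^{1-t}\tau.
\end{align}
This proves the theorem, because $2^{1-t}\tau<c(S)$ forces $J_t=I$.

We have $u^1=x+Hx$. If $i\in I$ is not selected then some wrong atom is, so $|x_i|\leq2\zeta<c(S-n+1)$. This gives \eqref{htpind} for $t=1$.

Now assume \eqref{htpind} and set $e=x-x^t$. The normal equations say that $e=-He$ on $J_t$. Hence $\|e_{J_t}\|_2\leq\|e\|_2/3$ and $\|e\|_2^2\leq\frac98\|x_{I\setminus J_t}\|_2^2$. Choose $X\subseteq I\setminus J_{t+1}$ and $W\subseteq J_{t+1}\setminus I$, both of size $\min\{n,|I\setminus J_{t+1}|\}$. The proxy $u^{t+1}=x+He$ is at least as large in norm on $W$ as on $X$. Since $\delta_{I\cup J_t\cup W}\leq1/3$ we get
\begin{align*}
\|x_X\|_2\leq\|(He)_X\|_2+\|(He)_W\|_2\leq\tfrac{\sqrt2}3\|e\|_2\leq\tfrac12\|x_{I\setminus J_t}\|_2\leq2^{-t}\tau.
\end{align*}
By the definition of $\tau$ this is only possible if $|X|<n$, in which case $X=I\setminus J_{t+1}$.
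\end{proof}

One would like to drop \eqref{htpcond}, since small coefficients should become visible once the large ones have been subtracted. The next theorem shows that this is impossible. A dependent set of wrong atoms can occupy the places of the small coefficients without leaving any trace in the residual.

\begin{theorem}\label{th:htpfail}
Consider IHT or HTP with any step size $\omega\in(0,1]$, and let $n\geq3$.\\
(a) Let $\Phi$ be the tight frame consisting of $K/n$ mutually orthogonal simplices of size $n$, so that $\mu=1/(n-1)$. If $y$ follows \eqref{model} with $S\geq n$ and $c(2)\leq c(1)/(10n)$, then $J_t\neq I$ for all $t$, except with probability $(S/K)^{n-1}$.\\
(b) Let $\Phi$ be the orthogonal sum of one simplex of size $n$ and an orthonormal basis. Let $K\to\infty$ with $n^2=o(K)$, $n^3K=o(S^3)$, $K=o(nS)$ and $S\leq K/2$. Then for Gaussian coefficients $J_t\neq I$ for all $t$, except with probability $o(1)$.
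\end{theorem}

In part (a) the small coefficients may be of order $\mu\|c\|_2$, so the right hand side of \eqref{htpcond} can in general be lowered by at most a factor $O(\sqrt{\log K})$. Conversely, for $\omega=1$ both algorithms converge to $x$ for all $S$-sparse signals if $S\mu\leq1/6$, since then $\delta_{3S}<1/\sqrt3$, \cite{fo11}. Part (b) applies for instance to $n\approx\sqrt d/\log d$ and $S\approx d^{5/6}$. In short we have the following.

\begin{otheorem}[\bf\ref{th:htp}/\ref{th:htpfail}]
For unrestricted coefficient sizes, IHT and HTP succeed on average in all incoherent dictionaries exactly up to $S=O(\sqrt d)$. For Gaussian coefficients the corresponding level of HTP lies between $d^{2/3}$ and $d^{5/6}$, ignoring log factors in $S$ and $\mu$.
\end{otheorem}

\begin{proof}[Proof of Theorem~\ref{th:htpfail}]
Apart from the choice of $J_t$, all operations act separately on the orthogonal components of $\Phi$. Let $T$ be a simplex and $\bar x$ the mean of $x_T$. If $T$ has been completely selected in all iterations before the $t$-th, then
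\begin{align}\label{simplexproxy}
u^t_j=\alpha_t(x_j-\bar x)\qquad\mbox{for }j\in T.
\end{align}
Here $\alpha_t=1-(1-\frac{\omega n}{n-1})^t$ for IHT. For HTP $\alpha_1$ is the same and $\alpha_t=1$ for $t\geq2$. Set $\beta_t=\min\{1,t\omega\}$ for IHT, and $\beta_1=\omega$ and $\beta_t=1$ for $t\geq2$ for HTP. In both cases $\alpha_t\geq\beta_t/2$.

(a) We may assume that the largest coefficient equals $1$. Let $T$ be its simplex and $\eta=1/(10n)$. Then $0.9/n\leq\bar x\leq1.1/n$, so the proxies in \eqref{simplexproxy} have modulus at least $0.4\beta_t/n$.

On any other simplex the error $e^t=x-x^t$ satisfies
\begin{align*}
u^t=x-(\I-\omega G)e^{t-1},
\end{align*}
and $\I-\omega G$ has non-negative entries and row sums one. For IHT each $e^t_j$ equals $x_j$ or $x_j-u^t_j$. For HTP it equals $x_j$ or, by the normal equations, a mean of entries of $x$ in that simplex. By induction $|e_j^t|\leq\eta$ and $|u^t_j|\leq2\eta$ for all $j\notin T$. Moreover $|u_j^t-x_j^{t-1}|=\omega|(Ge^{t-1})_j|\leq2\omega\eta$. Together these bounds give $|u_j^t|\leq2\beta_t\eta=0.2\beta_t/n$. So $T\subseteq J_t$ for all $t$, whereas $\P(T\subseteq I)\leq(S/K)^{n-1}$.

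(b) Let $T$ be the simplex, $b=10n/S$ and $m=nS/K$. With probability $1-o(1)$ we have $m/2\leq|I\cap T|<n$. Given such an $I$, the mean $\bar x$ is Gaussian with variance at least $m/(2n^2)$, so $\P(|\bar x|<b)\leq Cbn/\sqrt m=o(1)$. The expected number of $j\in I\cap T$ with $|x_j-\bar x|<b$ is at most $2bm=20n^2/K=o(1)$. Finally, the number of $i\in I$ with $|x_i|<b/2$ is binomial with mean at least $3n$ for large $K$, and $n\to\infty$.

So with probability $1-o(1)$ all proxies in \eqref{simplexproxy} have modulus at least $\beta_tb/2$, and at most $S-n$ indices satisfy $|x_i|\geq b/2$. Outside $T$ we always have $|u_i^t|\leq\beta_t|x_i|$. By induction $T\subseteq J_t$ for all $t$.
\end{proof}

The weakness exploited above is that many atoms are selected at once, including some with tiny responses. OMP selects only the best atom, and so it is much harder to mislead.

\section{Sparse Coding via OMP}\label{sec:omp}
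OMP is often stopped after $S$ steps, so that a single wrong atom counts as failure. We allow it to continue. Wrong atoms are then harmless as long as all correct atoms are found eventually, because in the noiseless case the last projection assigns them the coefficient zero.

\begin{algorithm}[OMP]
Given $\Phi$, $y$ and a tolerance $\theta\geq0$, set $J=\emptyset$ and $r=y$. While $\|\Phi^\star r\|_\infty>\theta$ do:
\begin{itemize}
\item Add an index $k$ maximising $|\ip{\phi_k}{r}|$ to $J$.
\item Update $r=Q(\Phi_J)y$.
\end{itemize}
Output the vector $\hat x$ with $\hat x_J=\Phi_J^\dagger y$ and zeros elsewhere.
\end{algorithm}

We call $\ip{\phi_k}{r}$ the response of the $k$-th atom. Atoms in the span of $\Phi_J$ have response zero, so the selected atoms are always linearly independent.

\subsection{Failure of OMP for any number of steps}
This is our main result.

\begin{theorem}\label{th:fail}
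Fix $\Delta\in[1/2,1)$. Let $K\to\infty$ and let $n=n(K)$ and $S=S(K)$ be integers, with $S$ even, such that
\begin{align}\label{failcond}
\frac{S}{\sqrt{nK}\log K}\to\infty,\qquad\frac{nS}{K}\to\infty\qquad\mbox{and}\qquad\frac{S\log K}{K}\to0.
\end{align}
For large $K$ there is a dictionary $\Phi$ of $K$ atoms in dimension $d=K-2$, with frame bounds in $[1/2,2]$ and coherence $\mu\leq2/n$, in which any $d$ atoms are linearly independent and which has the following property. Let $y$ follow \eqref{model}, where $S/2$ entries of $c$ equal $1$ and $S/2$ equal $\Delta$. Then with probability $1-o(1)$
\begin{itemize}
\item thresholding recovers the support $I$,
\item OMP with $\theta=0$ has $I\not\subseteq J$ after every step, and its residual is still non-zero after $d-S$ steps.
\end{itemize}
\end{theorem}

For $n\geq K^{1/3}$ the second condition in \eqref{failcond} follows from the first. The choice $n\approx\sqrt d$ gives an incoherent dictionary and failure for $d^{3/4}\log d\ll S\ll d/\log d$. The recovery problem is well posed, since $x$ is the only $S$-sparse representation of $y$.

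The construction combines two effects. First, weak negative correlations within a group of atoms make OMP prefer coefficients of one sign, and every such selection strengthens the preference. So OMP itself turns a random signal into a structured residual, which has a component of size about $S/\sqrt K$ in a direction known beforehand. This is enough energy to give about $S^2/K$ wrong atoms a response of order one. Second, OMP can never select a whole simplex. If it selects all wrong atoms of a simplex, one of the correct atoms in it is lost forever. Equating $S^2/K$ with the size $n\approx1/\mu$ of the simplex gives the critical sparsity level.

The difficulty is that the responses in a simplex sum to zero, so they cannot all be raised at once. We therefore raise them in $O(\log K)$ blocks of decreasing size, and arrange that the preference for one sign travels from group to group in the required order.

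\begin{proof}
We first work with a dictionary $\Phi_0$ containing exact simplices, and perturb it in the last step.

\emph{Step 1: The dictionary.} Set $q=(1-\Delta)/100$, $n_1=n$ and $n_{\ell+1}=n_\ell-\lceil qn_\ell\rceil$. Let $L$ be the last index with $n_L>0$, so $L=O(\log K)$. Define
\begin{align*}
D=\left\lfloor\frac{K-2n}{2L}\right\rfloor\qquad\mbox{and}\qquad s=\frac{SD}{4K}.
\end{align*}
From \eqref{failcond} we get $n=o(K/\log^4K)$, and therefore
\begin{align}\label{scales}
s=o(D),\qquad LnD=o(s^2)\qquad\mbox{and}\qquad n=o(s).
\end{align}
We divide the indices into two simplices $T^+$ and $T^-$ of size $n$, into $2L$ groups $M_g$, $g\in\{\pm1,\ldots,\pm L\}$, of size $D$, and into fewer than $2L$ leftover indices. Each simplex is split into blocks $T^\pm_1,\ldots,T^\pm_L$ of sizes $\lceil qn_\ell\rceil$. The groups are arranged from left to right as $-L,\ldots,-1,1,\ldots,L$, and we write $g\sim h$ for neighbours. With $b_1=5/4$ and $b_\ell=3$ for $\ell\geq2$, let $G$ be the symmetric matrix with unit diagonal and off-diagonal entries
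\begin{align*}
G_{ij}=\begin{cases}
-1/(n-1)&\mbox{if $i,j$ lie in the same simplex},\\
-1/(8D)&\mbox{if $i,j$ lie in the same group},\\
-1/(16D)&\mbox{if $i,j$ lie in neighbouring groups},\\
\frac{b_\ell}s\Big(\mathbf 1_{T_\ell^\pm}(j)-\frac{|T_\ell^\pm|}n\Big)&\mbox{if $i\in M_{\pm\ell}$ and $j\in T^\pm$},
\end{cases}
\end{align*}
and all other entries zero.

The indicator vectors of $T^+$ and $T^-$ lie in the kernel of $G$. The off-diagonal entries among the groups form a matrix of norm at most $1/4$. The matrix coupling groups and simplices is a block diagonal matrix multiplied by a projection, and has norm at most $3\sqrt{Dn}/s=o(1)$. So on the orthogonal complement of the two indicator vectors the spectrum of $G$ lies in $[3/4-o(1),5/4+o(1)]$. Hence $G$ is the Gram matrix of a dictionary $\Phi_0$ in $\R^{K-2}$ with frame bounds in this interval. By \eqref{scales} its coherence is $1/(n-1)$.

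With probability $1-o(1)$ the coefficients have the following properties.
\begin{itemize}
\item[(E1)] In each group each of the values $\pm1,\pm\Delta$ occurs between $s-s^{3/4}$ and $s+s^{3/4}$ times.
\item[(E2)] In both $T_1^+$ and $T_1^-$ each of the values $\pm\Delta$ occurs at least $qnS/(8K)$ times, a number that tends to infinity.
\item[(E3)] For every $\ell$ the set $T^\pm_\ell\cup\ldots\cup T^\pm_L$ contains at most $qn_\ell$ correct atoms. No leftover atom is correct.
\end{itemize}
Indeed, the counts in (E1) and (E2) have variance at most their mean, so Chebyshev's inequality applies. By Markov's inequality (E3) fails with probability $O(LS/K)$. From now on we fix such an $x$, and the argument is deterministic. All $o(\cdot)$ terms are uniform in $x$, in the indices and in the step of OMP. Leftover atoms always have response zero and will be ignored.

\emph{Step 2: The responses.} Call an atom \emph{heavy} if it lies in a group and has coefficient $\pm1$. Consider a step at which all group atoms selected so far are heavy. Let $k_g^\pm$ be the number of selected atoms in $M_g$ with coefficient $\pm1$, and define the imbalance
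\begin{align*}
a_g=(k_g^--k_g^+)/s.
\end{align*}
Let $e=x-\hat x$ be the current error and $\gamma=Ge$ the vector of responses. Then $e=x$ outside $J$ and $\gamma=0$ on $J$. Set $u_g=\sum_{i\in M_g}e_i$ and $p_g=b_{|g|}u_g/s$. From the definition of $G$ we get
\begin{align}
\gamma_i&=\big(1+\tfrac1{8D}\big)e_i-f_g&&\mbox{for }i\in M_g,\label{respM}\\
\gamma_j&=\tfrac n{n-1}e_j+p_{\pm\ell}-m^\pm&&\mbox{for }j\in T_\ell^\pm,\label{respT}
\end{align}
where $m^\pm$ does not depend on $j$ or $\ell$, and where, for any $i\in M_g$,
\begin{align*}
f_g=\frac1{16D}\Big(2u_g+\sum_{h\sim g}u_h\Big)-\sum_{j\in T^+\cup T^-}G_{ij}e_j.
\end{align*}
Each simplex contains an unselected atom, and its responses sum to zero. So $m^\pm$ is the mean of
\begin{align}\label{zdef}
z_j=\tfrac n{n-1}x_j+p_{\pm\ell},\qquad j\in T_\ell^\pm,
\end{align}
over the unselected atoms of $T^\pm$, and these atoms have responses $z_j-m^\pm$.

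Let $U=\max_g|u_g|/s$. By \eqref{respT} and \eqref{zdef} all simplex atoms satisfy $|e_j|\leq C(1+U)$. The last sum in $f_g$ is therefore at most $C(1+U)n/s=(1+U)\,o(s/D)$ in modulus, and $|f_g|\leq C(1+U)s/D$. At most $3s$ atoms of $M_g$ are selected, and by \eqref{respM} they have $|e_i|\leq|f_g|$. With (E1) this gives $|u_g/s-a_g|=(1+U)\,o(1)$. As $|a_g|\leq2$ we conclude that $U=O(1)$ and
\begin{align}\label{fields}
p_g=b_{|g|}a_g+o(1),\qquad f_g=\frac s{16D}\Big(2a_g+\sum_{h\sim g}a_h+o(1)\Big).
\end{align}
In particular an unselected heavy atom in $M_g$ has
\begin{align*}
|\gamma_i|=1+\tfrac1{8D}-x_if_g=1+o(1),
\end{align*}
while all other group atoms have $|\gamma_i|\leq\Delta+o(1)$. By induction, as long as a heavy atom is left, the formulas above stay valid and OMP obeys two rules.
\begin{itemize}
\item[(R1)] It selects either a simplex atom with $|\gamma_j|\geq1-o(1)$, or a heavy atom that maximises the \emph{priority} $-x_if_g$ among the unselected heavy atoms.
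\item[(R2)] When it selects a heavy atom, all simplex atoms have $|\gamma_j|\leq1+o(1)$.
\end{itemize}

\emph{Step 3: The symmetry breaks.} Sort the heavy atoms into $4L$ families according to group and sign. We follow OMP until the first family is exhausted, and track $F=\max_g|f_g|$. Write $P=P((\Phi_0)_J)$ and $Q=\I-P$. Selecting atom $k$ subtracts the vector $\gamma_kQ\phi_k/\|Q\phi_k\|_2^2$ from the residual.

Suppose that $k\in M_g$ is heavy. No family is exhausted yet, so (R1) gives $-x_kf_g=F$ and thus $x_k\gamma_k\geq1$. Let $i$ be a wrong atom in $M_g$. Its response is $-f_g$. The atoms $i$ and $k$ have the same inner products with all previously selected atoms, so $P\phi_i=P\phi_k$ and
\begin{align*}
\ip{\phi_i}{Q\phi_k}=-\tfrac1{8D}-\|P\phi_k\|_2^2\leq-\tfrac1{8D}.
\end{align*}
The step therefore changes $-x_kf_g$ by $-x_k\gamma_k\ip{\phi_i}{Q\phi_k}/\|Q\phi_k\|_2^2\geq1/(8D)$. So $F$ increases by at least $1/(8D)$.

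Suppose next that $k$ lies in a simplex. Then another atom $k'$ of this simplex is unselected. We have $Q\phi_k=\Phi_0v$ for a vector with $v_k=1$ and $v_{k'}=0$. Such a vector has distance at least $1/\sqrt2$ from the kernel of $G$, so $\|Q\phi_k\|_2\geq1/2$. Since $\gamma_k=O(1)$, the subtracted vector has norm $O(1)$.

Let $w_t$ be the vectors subtracted in all steps of this second kind. There are at most $2n$ of them and they are mutually orthogonal. Further, $f_g=-\ip{\psi_g}{r}$, where $\psi_g$ is the mean of the wrong atoms in $M_g$, and $\|\psi_g\|_2^2\leq4/D$. By the inequalities of Cauchy--Schwarz and Bessel, these steps decrease $F$ in total by at most
\begin{align*}
\sum_t\max_g|\ip{\psi_g}{w_t}|\leq\Big(\sum_t\|w_t\|_2^2\Big)^{1/2}\Big(\sum_g\|\psi_g\|_2^2\Big)^{1/2}\leq C\sqrt{\frac{nL}D}=o(s/D).
\end{align*}

Let $N$ be the number of selected heavy atoms at the moment when the first family is exhausted. We have shown that at this moment $16DF\geq2N-o(s)$. Replacing $x$ by $-x$ if necessary, we may assume that $F=f_{g_0}$ for some $g_0$. Then \eqref{fields} gives
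\begin{align*}
16DF\leq2k^-_{g_0}+(N-k^-_{g_0})+o(s).
\end{align*}
Comparing the two bounds yields $N-k_{g_0}^-=o(s)$. So the exhausted family is the negative one in $M_{g_0}$, and all other families together have lost only $o(s)$ atoms. Since the construction is symmetric under exchanging left and right, we may assume that $g_0<0$.

\emph{Step 4: The imbalance travels to the right.} We claim that from now on, until the negative family of $M_L$ is exhausted, no positive heavy atom is selected, and the negative families to the right of $g_0$ are used up strictly one after the other.

Assume that this has been the case so far, and let $g$ be the first group to the right of $g_0$ with a negative heavy atom left. Then all imbalances are at least $-o(1)$. The left neighbour of $g$ has imbalance $1+o(1)$, and all groups to the right of $g$ have imbalance $o(1)$. We measure the priorities given by \eqref{fields} in units of $s/(16D)$. Negative heavy atoms in $M_g$ have priority $1+2a_g+o(1)$. Those further to the right have priority at most $a_g+o(1)$, and all positive heavy atoms have priority at most $o(1)$. By (R1) the last two kinds are not selected, which proves the claim. Selections to the left of $g_0$ may be interspersed but do not affect the argument.

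For $\ell=1,\ldots,L$ let \emph{stage} $\ell$ end with the selection of the last negative heavy atom of $M_\ell$. Stage $1$ begins with the first step of OMP, and every other stage begins where the previous one ends. By \eqref{fields}, throughout stage $\ell$ we have
\begin{align}\label{stage}
p_h=b_h+o(1)\ \mbox{ for }1\leq h<\ell,\qquad-o(1)\leq p_\ell\leq b_\ell+o(1),\qquad p_h=o(1)\ \mbox{ for }h>\ell.
\end{align}
Just before the last step of the stage we have $p_\ell=b_\ell+o(1)$.

\emph{Step 5: All wrong atoms of $T^+$ are selected.} We drop the superscript $+$ and define
\begin{align*}
V&=\{j\in T_1:x_j=-\Delta\},\\
X_\ell&=T_\ell\cup\{\mbox{correct atoms in }T_{\ell+1}\cup\ldots\cup T_L\},\\
Y_\ell&=V\cup\{\mbox{wrong atoms in }T_{\ell+1}\cup\ldots\cup T_L\}.
\end{align*}
By (E3) we have $|X_\ell|\leq2qn_\ell+1$ and $|Y_\ell|\geq|V|-1+(1-2q)n_\ell$. With (E2) this gives $|X_\ell|\leq3q|Y_\ell|$ for large $K$. Also $|z_j|\leq5$. So as long as no atom of $Y_\ell$ is selected, the atoms of $X_\ell$ contribute at most $15q=0.15(1-\Delta)\leq0.075$ in modulus to the mean $m$.

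We show by induction over the steps that no atom of $Y_\ell$ is selected up to the end of stage $\ell$. At the same time we show that by the end of stage $1$ all $j\in T_1$ with $x_j\geq0$ are selected, and that by the end of stage $\ell\geq2$ all of $T_\ell$ is selected. Note that $Y_\ell\subseteq Y_{\ell-1}$.

In stage $1$ the atoms outside $X_1$ have $z_j=o(1)$ by \eqref{stage}, so $|m|\leq15q+o(1)$. The atoms of $V$ have $-\Delta-o(1)\leq z_j\leq3/4+o(1)$. Thus all responses on $Y_1$ are at most $\max\{\Delta,3/4\}+15q+o(1)$ in modulus. This is bounded away from $1$, so by (R1) no atom of $Y_1$ is selected. At the last step of the stage an unselected $j\in T_1$ with $x_j\geq0$ would have response at least $5/4-0.08$, contradicting (R2).

In stage $\ell\geq2$ an unselected atom outside $X_\ell$ is either a wrong atom of a later block, or an atom of $T_1$ with $x_j\in\{-1,-\Delta\}$. In both cases $-o(1)\leq z_j\leq3/4+o(1)$. Hence $-0.08\leq m\leq0.83$, and all responses on $Y_\ell$ are at most $0.84$ in modulus. By (R1) no atom of $Y_\ell$ is selected. At the last step of the stage an unselected $j\in T_\ell$ would have response at least $-1+3-0.84$, again contradicting (R2).

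So by the end of stage $L$ all wrong atoms of $T$ have been selected.

\emph{Step 6: Perturbation.} Dictionaries in which any $d$ atoms are independent are dense, so we can choose one with $\|\Phi-\Phi_0\|_{2,2}\leq\eps$. For small $\eps$ it has the stated frame bounds and coherence. For $J=\emptyset$, Step 2 and (E3) give $\|Gx-x\|_\infty\leq q+o(1)<\Delta/2$. So thresholding succeeds for $\Phi_0$ and, if $\eps$ is small, for $\Phi$.

There are only finitely many vectors $x$ in the model and finitely many sets $J$ for which $(\Phi_0)_J$ has independent columns. For each such pair the responses $\Phi^\star Q(\Phi_J)\Phi x$ are continuous in $\Phi$ at $\Phi_0$. Hence for small $\eps$ every index maximising the absolute response for $\Phi$ also does so for $\Phi_0$. Until the residual for $\Phi_0$ vanishes, a run of OMP for $\Phi$ is therefore a run for $\Phi_0$ with some way of breaking ties. In particular it selects all wrong atoms of $T$.

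Now suppose that at some step exactly one atom $k$ of $T$ is unselected and $r\neq0$. For small $\eps$,
\begin{align*}
|\ip{\phi_k}{r}|=\Big|\Big\langle\sum_{j\in T}\phi_j,r\Big\rangle\Big|\leq\eps\sqrt n\,\|r\|_2<\sqrt{A/K}\,\|r\|_2\leq\|\Phi^\star r\|_\infty,
\end{align*}
so $k$ is not selected. Thus some atom of $T$ is never selected, and it must be a correct one. Finally, if $r=0$ then $x-\hat x$ is a non-zero kernel vector supported on $I\cup J$, which requires $|J|>d-S$.
\end{proof}

\begin{remark}
The small redundancy $K=d+2$ plays no role in the failure of OMP. One can use a fixed proportion of the atoms for the construction and put the others into an arbitrary frame orthogonal to it, for instance a union of mutually unbiased bases. Selections in that frame do not change any of the responses considered in Steps 2 to 5.
\end{remark}

\subsection{Sharpness of the exponent}
To see that no construction can work at a substantially lower sparsity level, we bound the number of wrong atoms that OMP can select. The bound needs only a random support, and it tolerates an arbitrary perturbation $\xi$ of the signal.

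\begin{theorem}\label{th:omp}
There are absolute constants $\kappa,C_0,C_1>0$ with the following property. Assume that
\begin{align*}
S\leq\kappa\min\left\{\frac1{\mu^2\log^5K},\frac K{B\log^2K}\right\}\qquad\mbox{and}\qquad\delta_n\leq\frac14\quad\mbox{for}\quad n=\left\lceil\frac{C_0S^2B\log^2K}K\right\rceil.
\end{align*}
Let $I$ be a uniformly random set of size $S$. Except with probability $K^{-\log K}$, the following holds for all $x$ supported on $I$, all $\xi\in\R^d$ and all $\theta\geq C_1\|\Phi^\star\xi\|_\infty$. Applied to $y=\Phi x+\xi$, OMP selects fewer than $n$ wrong atoms, and its output satisfies
\begin{align*}
\|\hat x-x\|_2\leq5\sqrt S\,\theta.
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:omp}. It shows that while the selected wrong atoms are well conditioned, they can absorb only a fraction of about $SB/K$ of the energy at each scale of the responses.

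For $\xi=0$ and $\theta=0$ we get exact recovery. In general $\xi$ can contain noise and approximation error. It can also contain the mismatch $(\Phi-\Psi)x$, if the theorem is applied to a perturbed dictionary $\Psi$ that is independent of $I$ and meets the assumptions. Since $\delta_n\leq(n-1)\mu$, the condition on $\delta_n$ holds as soon as
\begin{align*}
S\leq\frac1{2\sqrt{C_0}\log K}\sqrt{\frac K{B\mu}}.
\end{align*}
This matches the first condition in \eqref{failcond} up to a factor $\log^2K$. For incoherent dictionaries the two theorems combine as follows.

\begin{otheorem}[\bf\ref{th:fail}/\ref{th:omp}]
If $S\leq O(d^{3/4}/\log K)$, then in every incoherent dictionary OMP recovers all signals on most supports within $S+O(S^2\log^2K/d)$ steps. If $d^{3/4}\log d\ll S\ll d/\log d$, there is an incoherent dictionary in which, for most supports and signs and for a dynamic range arbitrarily close to one, no number of steps suffices.
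\end{otheorem}

\section{Discussion}\label{sec:disc}
In the worst case IHT, HTP, OMP and BP all stop at the same sparsity level $\sqrt d$. Our results show that on average they separate into three classes, with levels $d^{1/2}$, $d^{3/4}$ and $d$, see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
&bounded dynamic range&arbitrary coefficient sizes&source\\\hline
Thresholding&$d$&no guarantee&\cite{scva}\\
OMP, earlier guarantees&$d^{1/2}$&$d^{1/2}$&\cite{sc18,rusc21}\\
OMP&$d^{3/4}$ (sharp)&$d^{3/4}$ (sharp)&Theorems \ref{th:fail}, \ref{th:omp}\\
HTP&$d$&$d^{1/2}$ (sharp)&Theorems \ref{th:htp}, \ref{th:htpfail}, \cite{fo11}\\
BP&$d$&$d$&\cite{tr08,capl}\\[2mm]
\end{tabular}
\caption{Average case sparsity levels valid for all incoherent dictionaries, up to log factors.}\label{tab}
\end{table}

For the programme of \cite{itkm} this means that none of the three greedy algorithms can provide support recovery at nearly linear sparsity levels without further assumptions. OMP is the best of them if the dynamic range is unknown. It can also be strictly worse than thresholding, because for $n\approx\sqrt d$ the signals in Theorem~\ref{th:fail} lie in the regime covered by the ITKM analysis. These statements concern the sparse coding step. We do not prove convergence or divergence of a complete learning algorithm, which might tolerate a few missed atoms per signal.

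Two further questions remain open. The counterexample for OMP uses many coefficients of equal size, so that very weak correlations can decide the order of selection. It says nothing about Gaussian coefficients, for which OMP may well work beyond $d^{3/4}$. For HTP with Gaussian coefficients we know that the critical exponent lies between $2/3$ and $5/6$, but we do not know its value.

\appendices
\section{Proof of Theorem~\ref{th:omp}}\label{app:omp}
We take $\kappa\leq1/C_0$, so that $n\leq S$. We abbreviate $\eps=\kappa+1/C_0$ and $\nu=\|\Phi^\star\xi\|_\infty$, and assume that $I$ satisfies the conclusion of Lemma~\ref{lem:cond} for $m=n$.

Suppose that OMP selects at least $n$ wrong atoms. Let $W$ be the first $n$ of them, and consider only the steps up to the last of these. For $V=I\cup W$ the lemma gives
\begin{align}\label{crosssmall}
\delta_V\leq\tfrac13\qquad\mbox{and}\qquad\|\Phi_I^\star\Phi_W\|_{2,2}^2\,S\log^2K\leq C\eps n.
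\end{align}

\emph{Step 1: The perturbation.} Write $y=\Phi x'+\xi'$, where $x'$ is supported on $I$, $x'_I=x_I+\Phi_I^\dagger\xi$ and $\xi'=Q(\Phi_I)\xi$. Then $\Phi_I^\star\xi'=0$ and $\|\Phi_I^\dagger\xi\|_2\leq\frac32\sqrt S\nu$. For small $\eps$, \eqref{crosssmall} yields
\begin{align}\label{noisesmall}
\|\Phi_V^\star\xi'\|_2=\|\Phi_W^\star\xi-\Phi_W^\star\Phi_I\Phi_I^\dagger\xi\|_2\leq2\sqrt n\,\nu,\qquad\mbox{so}\qquad\|P(\Phi_V)\xi'\|_2\leq3\sqrt n\,\nu.
\end{align}

\emph{Step 2: Orthogonalisation.} Order $V$ by time of selection, with the unselected atoms last. Let $q_t$ be the corresponding Gram--Schmidt vectors and $R$ the upper triangular Cholesky factor of $\Gamma=\Phi_V^\star\Phi_V$. The largest absolute response $\lambda_t$ in step $t$ satisfies
\begin{align}\label{lambdat}
\theta<\lambda_t=R_{tt}|\ip{q_t}{y}|\leq|(Rx'_V)_t|+|\ip{q_t}{\xi'}|.
\end{align}
Let $\Gamma_0$ arise from $\Gamma$ by setting all entries between $I$ and $W$ to zero. Its Cholesky factor also vanishes between $I$ and $W$. By Lemma~\ref{lem:chol} and \eqref{crosssmall}, the submatrix $Z$ of $R$ with rows in $W$ and columns in $I$ therefore satisfies
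\begin{align}\label{Zsmall}
S\|Z\|_{2,2}^2\leq C\eps n.
\end{align}

\emph{Step 3: Counting wrong atoms.} For $\Lambda\in\{2^j:j\in\mathbb Z\}$ let epoch $\Lambda$ consist of the steps $t$ with $\Lambda<\min_{t'\leq t}\lambda_{t'}\leq2\Lambda$. Only epochs with $\Lambda>\theta/2$ can be non-empty. Fix a non-empty epoch and let $n_\Lambda$ be the number of wrong atoms selected in it. Let $J$ be the set selected before its first step, $r$ the corresponding residual and $X=I\setminus J$. Then $\|\Phi^\star r\|_\infty\leq2\Lambda$, and $\lambda_t>\Lambda$ throughout the epoch. Since $R$ is upper triangular, \eqref{noisesmall} and \eqref{lambdat} give
\begin{align}\label{epoch}
n_\Lambda\Lambda^2\leq2\|Z\|_{2,2}^2\|x'_X\|_2^2+18n\nu^2.
\end{align}
To estimate $x_X'$ we use
\begin{align*}
\Phi_X^\star r=\Phi_X^\star Q(\Phi_J)\Phi_Xx'_X-\Phi_X^\star P(\Phi_J)\xi'.
\end{align*}
The matrix $\Phi_X^\star Q(\Phi_J)\Phi_X$ is a Schur complement in a principal submatrix of $\Gamma$, so its spectrum lies in $[2/3,4/3]$. Hence $\|x'_X-\Phi_X^\star r\|_2\leq\frac13\|x'_X\|_2+4\sqrt n\nu$. Whenever $|x_i'|>8\Lambda$ we have $|x'_i|\leq\frac43|x'_i-\ip{\phi_i}r|$. Setting $E_\Lambda=\sum_{i:|x'_i|\leq8\Lambda}|x'_i|^2$ we obtain
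\begin{align*}
\|x'_X\|_2\leq\sqrt{E_\Lambda}+\tfrac49\|x'_X\|_2+6\sqrt n\,\nu,\qquad\mbox{so}\qquad\|x'_X\|_2^2\leq C(E_\Lambda+n\nu^2).
\end{align*}
Summing a geometric series for each coefficient gives $\sum_\Lambda E_\Lambda/\Lambda^2\leq CS$. We insert these estimates into \eqref{epoch} and use \eqref{Zsmall} together with $\|Z\|_{2,2}\leq2$. This leads to
\begin{align*}
n=\sum_\Lambda n_\Lambda\leq C\eps n+Cn\nu^2/\theta^2,
\end{align*}
where the last term is absent if $\nu=0$. For large $C_0$ and $C_1$ and small $\kappa$ the right hand side is at most $n/2$, a contradiction.

\emph{Step 4: The final error.} We now know that OMP stops with fewer than $n$ wrong atoms. So $V=I\cup J$ has $|V|\leq2S$ and $\delta_V\leq1/3$. From $\Phi(x-\hat x)=r-\xi$ we get
\begin{align*}
\|x-\hat x\|_2\leq\tfrac32\|\Phi_V^\star(r-\xi)\|_2\leq\tfrac32\sqrt{2S}\,(\theta+\nu)\leq5\sqrt S\,\theta.\tag*{$\square$}
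\end{align*}

\section{Probability Estimates \& Technicalities}
The first lemma is a one-sided estimate of the kind used to prove the restricted isometry property of subsampled Fourier matrices, \cite{ruve,hare}. Its proof borrows Maurey's empirical method and the decomposition into level sets from that literature. For a recent result on random supports with arbitrary coefficients in the case of BP see \cite{chen}.

\begin{lemma}\label{lem:maurey}
Let $I$ be a uniformly random set of size $S$. Except with probability $K^{-\log K}$, all $v\in\R^K$ satisfy
\begin{align*}
\|(Hv)_I\|_2^2\leq C\frac SK\|Hv\|_2^2+C\mu^2\log^3K\,\|v\|_1^2.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $\mu>0$ and $\|v\|_1=1$. Then $Hv$ is a convex combination of signed columns of $H$, and $\|Hv\|_\infty\leq\mu$. For $j=1,\ldots,\lceil\log_2K\rceil$ set $t_j=2^{-j}\mu$ and $m_j=\lceil32\cdot4^j\log(4K)\rceil$.

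Draw $m_j$ signed columns independently according to the weights $|v_k|$. By Hoeffding's inequality their mean $w$ satisfies $\|w-Hv\|_\infty\leq t_j/4$ with probability at least $1/2$. For such a $w$ the set $U=\{i:|w_i|>3t_j/4\}$ obeys
\begin{align*}
\{i:|(Hv)_i|>t_j\}\subseteq U\subseteq\{i:|(Hv)_i|>t_j/2\}.
\end{align*}
It belongs to a family of at most $(2K)^{m_j}$ sets that depends on neither $v$ nor $I$.

For a fixed set $U$ we have $\E\,2^{|U\cap I|}=\sum_{U'\subseteq U}\P(U'\subseteq I)\leq(1+S/K)^{|U|}$. By Markov's inequality,
\begin{align*}
|U\cap I|\leq2S|U|/K+2m_j\log_2(2K)
\end{align*}
except with probability $(2K)^{-2m_j}$. So this bound holds for all sets of all families, except with probability $\sum_j(2K)^{-m_j}\leq K^{-\log K}$. Entries of modulus at most $\mu/K$ contribute at most $\mu^2$ to $\|(Hv)_I\|_2^2$. Hence
\begin{align*}
\|(Hv)_I\|_2^2\leq\mu^2+\sum_j4t_j^2\Big(\frac{2S}K\,\sharp\{i:|(Hv)_i|>t_j/2\}+2m_j\log_2(2K)\Big).
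\end{align*}
The claim follows from $\sum_{j:t_j<2|z|}t_j^2\leq6z^2$ and $t_j^2m_j\leq33\mu^2\log(4K)$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $S\leq\kappa\min\{\mu^{-2}\log^{-3}K,\,K/B\}$ for a sufficiently small absolute constant $\kappa$, and let $m\leq2S$ satisfy $\delta_m\leq1/4$. On the event of Lemma~\ref{lem:maurey}, all sets $W$ disjoint from $I$ with $|W|\leq m$ satisfy
\begin{align*}
\|\Phi_I^\star\Phi_W\|_{2,2}^2\leq C\Big(\frac{SB}K+m\mu^2\log^3K\Big)\qquad\mbox{and}\qquad\delta_{I\cup W}\leq\frac13.
\end{align*}
\end{lemma}

\begin{proof}
A unit vector $v$ supported on a set $V$ has $\|v\|_1^2\leq|V|$ and $\|Hv\|_2\leq\sqrt B\|\Phi v\|_2+1\leq2\sqrt{B(1+\delta_V)}$. For $V=W$ we have $(Hv)_I=\Phi_I^\star\Phi_Wv_W$, so Lemma~\ref{lem:maurey} gives the first bound. For $V=I$ it gives $\delta_I^2\leq C\kappa(1+\delta_I)$, and thus $\delta_I\leq C\sqrt\kappa$. Finally,
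\begin{align*}
\delta_{I\cup W}\leq\max\{\delta_I,\delta_W\}+\|\Phi_I^\star\Phi_W\|_{2,2}\leq\tfrac14+C\sqrt\kappa\leq\tfrac13.
\end{align*}
\end{proof}

The last lemma is a known perturbation bound, see \cite{dromve,edma}. We include the short proof of the version we need.

\begin{lemma}\label{lem:chol}
Let $\Gamma_0,\Gamma_1$ be symmetric $N\times N$ matrices with spectra in $[2/3,4/3]$ and upper triangular Cholesky factors $R_0,R_1$. Then $\|R_1-R_0\|_{2,2}\leq C\log(2N)\|\Gamma_1-\Gamma_0\|_{2,2}$.
\end{lemma}

\begin{proof}
Let $E=\Gamma_1-\Gamma_0$ and let $R=R_\tau$ be the Cholesky factor of $\Gamma_0+\tau E$ for $\tau\in[0,1]$. Differentiating $R^\star R=\Gamma_0+\tau E$ gives
\begin{align*}
\dot RR^{-1}+(\dot RR^{-1})^\star=(R^{-1})^\star ER^{-1}=:M,
\end{align*}
where $\|M\|_{2,2}\leq\frac32\|E\|_{2,2}$. Since $\dot RR^{-1}$ is upper triangular, it equals half the diagonal of $M$ plus its strictly upper triangular part. Halving the index set repeatedly writes that part as a sum of $\lceil\log_2N\rceil$ matrices. Each of them consists of blocks of $M$ with disjoint rows and disjoint columns, and so has norm at most $\|M\|_{2,2}$. Therefore $\|\dot R\|_{2,2}\leq C\log(2N)\|E\|_{2,2}$, and the claim follows by integrating over $\tau$.
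\end{proof}

\end{document}
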